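# On closed forms for the characteristic function of Inverse Elliptical Wishart distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments of Inverse Elliptical Wishart distributions are explicit, but their characteristic function has been left without a formula. This paper bounds how simple such a formula can be. A closed form has *level* $d$ if it is built in finitely many steps, each solving an algebraic differential equation of order at most $d$. Definite integrals and infinite series are not allowed. For dimension $p\ge3$ and $n\ge p$ degrees of freedom, we prove that the characteristic function needs level at least $2^{p-2}-1$ along almost every positive definite direction. This holds for all Inverse $t$-Wishart distributions, and for Inverse Kotz Wishart distributions with rational shape $\beta\neq1$. In the $t$ case, the smallest level is exactly $2^p-1$ when the shape $\nu$ is not an integer and either $p$ is odd or $n$ is even. Finally, for $p\ge4$ and every density generator, the Laplace transform needs level at least $\lfloor p/2\rfloor-1$ along suitable segments.

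**Keywords:** Inverse Elliptical Wishart · Characteristic function · Closed forms · Lower bounds · Differential Galois theory.

## 1 Introduction

Wishart and Inverse Wishart distributions are the standard models for random covariance matrices. Their elliptical extensions replace the Gaussian density generator by an arbitrary one [1, 2]. Ayadi, Bouchard and Pascal [1] study these extensions by separating a random scale from a Normalized Wishart matrix. Each Kronecker moment then equals its Gaussian counterpart up to a scalar. Two entries of their summary table are left without a formula: the characteristic functions of the Inverse Wishart and Inverse Elliptical Wishart distributions.

For the Gaussian generator, the missing function is essentially Herz's Bessel function of the second kind [9], which is defined by the same integral. It satisfies Muirhead's differential system [13], and low-dimensional expansions [6] and Laplace approximations [3] are available. Systems of this kind have $2^p$ independent solutions [7, 8]. Such a count does not rule out a simple formula, since a product of $p$ ordinary Bessel functions also leads to a linear equation of order $2^p$. We know of no published lower bound on the complexity of a formula for these characteristic functions.

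The contributions of this paper are:

- Proving an exponential lower bound along generic directions for a class of generators that contains the $t$ generators and the Kotz generators with rational $\beta\ne1$ (Theorem 1).
- Determining the exact level $2^p-1$ in the $t$ case, for non-integer $\nu$ and $p$ odd or $n$ even (Theorem 2).
- Proving a lower bound linear in $p$ for the Laplace transform, valid for every generator, including the Gaussian one (Theorem 3).

Several ideas are borrowed. Measuring a function by towers of low-order equations follows Singer [17] and Nishioka [15]. The system of Proposition 1 extends one used by Davis [5] for a scalar matrix argument, and is of Knizhnik–Zamolodchikov type. Recurrences and differential equations are related through the algebraic Mellin transform [12]. The way exponential parts force a large Galois group is Gabber's torus trick, as used by Katz [11].

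**Remark 1.** The bounds concern exact finite formulas. They do not exclude integral representations, infinite series or fast numerical evaluation.

Section 2 defines the level and collects the algebraic tools. Section 3 recalls the distributions. Section 4 proves the exponential bounds, Section 5 treats arbitrary generators, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

This section makes "closed form" precise and gives the criterion behind all three theorems.

### 2.1 Notations

Throughout, $n\ge p$ are integers and $\mathcal S_p^{++}$ is the cone of positive definite matrices. For $I\subset\{1,\dots,p\}$, $S_{II}$ is a principal submatrix, with $\det S_{\emptyset\emptyset}=1$. The symbol $\triangle$ denotes symmetric difference. The Euler operator in the current variable is $\theta$, for instance $\theta=z\,d/dz$.

### 2.2 Closed forms

**Definition 1 (Level).** Let $f$ be meromorphic near $t_0$. A *closed form of level $d$* for $f$ is a chain of fields of meromorphic germs at $t_0$,
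$$\mathbb C(t)=\mathbb K_0\subset\dots\subset\mathbb K_m\ni f,\qquad \mathbb K_j=\mathbb K_{j-1}(g_j,g_j',g_j'',\dots),$$
where $g_j,g_j',\dots,g_j^{(d)}$ satisfy a nonzero polynomial equation over $\mathbb K_{j-1}$. The *level* of $f$ is the least such $d$, or $+\infty$ if there is none.

Each step has transcendence degree at most $d$, and the number of steps is unrestricted. Level 2 already allows algebraic operations, determinants and Pfaffians of any size, exponentials and indefinite integrals. It also allows Bessel, Gauss hypergeometric, elliptic and Painlevé functions of any previously built argument. Differentiation does not increase the level. A substitution $z=ct^b$, with $c\ne0$ and $b$ a positive integer, preserves it at $t_0\neq0$.

### 2.3 Differential Galois theory reminders

We use the following facts from [16, Chapters 1–3]. The Galois group $G$ of a linear equation is an algebraic group acting faithfully on its solutions. Its dimension is the transcendence degree of the field they generate. Enlarging the base field replaces $G$ by a closed subgroup. For the minimal equation of $f$, the orbit $Gf$ spans the solutions. If the base field consists of single-valued functions, $G$ contains the monodromy.

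Over $\mathbb C(z)$, the solution space is graded by the exponential parts of the formal solutions at infinity. Suppose that these all have the form $\omega z^{1/w}$. Then the operator $H$ equal to $\omega$ on the corresponding piece belongs to $\operatorname{Lie}G$. The formal monodromy belongs to $G$ and sends the piece $\omega$ to the piece $e^{2\pi i/w}\omega$.

**Lemma 1 (Rank criterion).** *Let $k\supset\mathbb C(t)$ be a differential field of germs at $t_0$. Suppose that $f$ has a minimal linear equation over $k$, with all solutions meromorphic at $t_0$. If its Galois group $G$ contains a connected almost simple subgroup $\Gamma$ of rank $\ell$, then $f$ has level at least $\ell$.*

*Proof.* A proper closed subgroup $\Gamma'$ of $\Gamma$ has codimension at least $\ell$. Indeed, a maximal torus acts on $\Gamma/\Gamma'$ with finite kernel, so it has an orbit of dimension $\ell$.

Take a closed form of level $d<\ell$, and let $G_j$ be the Galois group over $k\mathbb K_j$. Then $G_j$ has codimension at most $d$ in $G_{j-1}$. If $\Gamma\subset G_{j-1}$, then $\Gamma\cap G_j$ has codimension at most $d$ in $\Gamma$, so $\Gamma\subset G_j$. By induction, $\Gamma$ fixes $f$. The same holds for all its conjugates, so $\Gamma$ fixes every element of $Gf$. This contradicts faithfulness. ∎

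By Levi's theorem, it suffices to find $\Gamma$ in a quotient of a closed subgroup of $G$.

### 2.4 Recurrences

A *difference module* of step $m$ is a finite-dimensional $\mathbb C(s)$-space with an additive bijection $\tau$ such that $\tau(a(s)e)=a(s+m)\tau(e)$. It has *weight* $w$ if some basis $\mathbf e$ satisfies $\tau\mathbf e=s^w(B+O(1/s))\mathbf e$ with $B$ invertible. The eigenvalues of $B$ are its *roots*. Two standard facts are needed.

- **(R1)** The roots do not depend on the basis. A submodule and its quotient have weight $w$, and their roots partition those of the module.
- **(R2)** If $e$ generates a submodule with roots $\lambda_1,\dots,\lambda_k$, its minimal monic recurrence $\sum_{j\le k}c_j(s)\tau^je=0$ satisfies $\sum_js^{w(j-k)}c_j(s)x^j\to\prod_i(x-\lambda_i)$ as $s\to\infty$.

To see this, consider lattices over the rational functions bounded at infinity on which $s^{-w}\tau$ is bijective. They pass to submodules and quotients, and all give the same characteristic polynomial modulo $1/s$. The iterates of $e$ under $s^{-w}\tau$ span such a lattice, and the first $k$ form a basis by Nakayama's lemma.

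Let $\mathcal D=\mathbb C[z,z^{-1}]\langle\theta\rangle$. Inverting the nonzero polynomials in $z$ gives differential operators over $\mathbb C(z)$. Inverting those in $\theta$ gives recurrence operators, with $s=-\theta$ and $\tau=z$. Both localizations are exact.

## 3 Background: Inverse Elliptical Wishart distributions

By [1, Theorem 1], a matrix $S\sim\mathcal{EW}^{-1}(n,\Sigma,h)$ satisfies
$$S\overset{(d)}=\mathcal Q^{-1}\Sigma^{1/2}V^{-1}\Sigma^{1/2}.\tag{1}$$
Here $V=W/\operatorname{tr}W$ with $W\sim\mathcal W(n,I_p)$. The variable $\mathcal Q$ is independent of $V$ and has density proportional to $h(q)q^{np/2-1}$. We write $m_s=E[\mathcal Q^s]$ and
$$\Psi(Z)=E\big[e^{i\operatorname{tr}(ZS)}\big],\qquad \mathcal L(Z)=E\big[e^{-\operatorname{tr}(ZS)/2}\big],\qquad \Phi(t)=\mathcal L(tZ).$$
Thus $\Psi(tZ)=\Phi(-2it)$. The Gaussian versions are $m_s^0$, $\mathcal L_0$ and $\Phi_0$.

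For $Z\in\mathcal S_p^{++}$, these functions depend only on the eigenvalues $x_1,\dots,x_p$ of $Z\Sigma$. Put
$$X=\operatorname{diag}(x_j),\qquad y_j=\sqrt{x_j},\qquad \sigma_\varepsilon=\sum_j\varepsilon_jy_j\quad(\varepsilon\in\{\pm1\}^p).$$
We call $Z\in\mathcal S_p^{++}$ *generic* if the $x_j$ are algebraically independent over $\mathbb Q$. Lebesgue-almost every $Z$ is generic.

**Definition 2 (Gamma type, after [10]).** A generator is *of Gamma type* if, for small $s>0$,
$$m_s=C\,D^s\prod_{j=1}^{J}\Gamma(a_js+c_j)^{e_j},$$
with $D>0$, $a_j\in\mathbb Q\setminus\{0\}$, $c_j\in\mathbb R$ and $e_j=\pm1$. Its *index* is $\delta=\sum_je_ja_j$.

| Generator | $m_s$, up to a constant | Index |
|---|---|---|
| Gaussian | $2^s\,\Gamma(\frac{np}2+s)$ | $1$ |
| $t$, shape $\nu$ | $\nu^s\,\Gamma(\frac{np}2+s)\,\Gamma(\frac\nu2-s)$ | $0$ |
| Kotz $(\alpha,\beta,R)$, $\beta$ rational | $R^{-s/\beta}\,\Gamma\big((\frac{np}2+\alpha-1+s)/\beta\big)$ | $1/\beta$ |

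**Table 1:** Indices of the generators considered in [1].

## 4 Exponential lower bounds for generators of Gamma type

This section contains the main result. Set $N=2^{p-2}$ if $p$ is even and $n$ is odd, and $N=2^{p-1}$ otherwise.

**Theorem 1 (Exponential lower bound).** *Let $n\ge p\ge3$, let $h$ be of Gamma type with index $\delta\ge0$, $\delta\ne1$, and let $Z$ be generic. At every $t_0>0$, the function $t\mapsto\Psi(tZ)$ has level at least $N-1$.*

Section 4.1 shows that the Gaussian Mellin transform obeys a recurrence with no small factor. Section 4.2 changes the generator and proves the theorem. Section 4.3 sharpens it in the $t$ case.

### 4.1 Inverse Wishart distribution

For $S=W^{-1}$ and $r>0$, define
$$u_I(r)=r^{|I|}\prod_{j\in I}y_j\;E\big[\det(S_{II})\,e^{-r^2\operatorname{tr}(XS)/2}\big].$$
In particular, $u_\emptyset(r)=\Phi_0(r^2)$.

**Proposition 1 (Principal minors).** *The vector $u=(u_I)$ satisfies*
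$$r\,u'=(A-r\Lambda)u,\tag{2}$$
*where $(Au)_I=|I|(n-p+|I|-1)u_I$ and $(\Lambda u)_I=\sum_jy_ju_{I\triangle\{j\}}$. It is bounded near $0$ and decreases faster than any power at infinity.*

*Proof.* Let $k=|I|$, $n'=n-p+k$, and let $J$ be the complement of $I$. By [14, Theorem 3.2.10], $S_{II}\sim\mathcal W^{-1}(n',I_k)$ is independent of the pair $B=S_{II}^{-1}S_{IJ}$, $C=S_{JJ}-B^\top S_{II}B$. Given $(B,C)$,
$$\operatorname{tr}(XS)=\sum_{j\in J}x_jC_{jj}+\ell(S_{II}),$$
with $\ell$ linear. Put $g=\det(S_{II})e^{-r^2\operatorname{tr}(XS)/2}$. Replace $S_{II}$ by $\lambda S_{II}$ in $E[g]$ and differentiate at $\lambda=1$, once through $g$ and once through the density. This gives
$$E\big[g\,(2k-r^2\ell(S_{II}))\big]=E\big[g\,(kn'-\operatorname{tr}S_{II}^{-1})\big].$$
Consequently,
$$r\frac{d}{dr}E[g]=E\Big[g\Big(kn'-2k-\operatorname{tr}S_{II}^{-1}-r^2\sum_{j\in J}x_jC_{jj}\Big)\Big].$$
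Now $C_{jj}\det S_{II}$ is the principal minor on $I\cup\{j\}$, and $\operatorname{tr}(S_{II}^{-1})\det S_{II}$ is the sum of those on $I\setminus\{j\}$, $j\in I$. Equation (2) follows.

Since $A\succeq0$, we have $(\|u\|^2)'\ge-2\|\Lambda\|\,\|u\|^2$, which bounds $u$ near $0$. The decay holds because $\operatorname{tr}(XS)\ge\operatorname{tr}X/\operatorname{tr}W$ has negative moments of all orders. ∎

The vectors $f_\varepsilon=(\prod_{j\in I}\varepsilon_j)_I$ form a basis with $\Lambda f_\varepsilon=\sigma_\varepsilon f_\varepsilon$. The Mellin transform $\tilde u(s)=\int_0^\infty u(r)r^{s-1}dr$ satisfies $\Lambda\tilde u(s+1)=(s+A)\tilde u(s)$.

For generic $Z$, let $\mathcal M$ be the difference module with basis $\mathbf e=(e_I)$ and $\Lambda\tau\mathbf e=(s+A)\mathbf e$. It has weight 1 and roots $1/\sigma_\varepsilon$. The span $\mathcal M_+$ of the $e_I$ with $|I|$ even is stable under $\tau^2$.

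**Proposition 2 (No small factor).** *Let $p\ge3$, let $Z$ be generic and let $b\ge1$ be an integer. The roots of any simple subquotient of $(\mathcal M_+,\tau^{2b})$ are the numbers $\sigma_\varepsilon^{-2b}$, each occurring once, for $\varepsilon$ in a set $\mathcal E\subset\{\pm1\}^p/\pm$ with $|\mathcal E|\ge N$.*

*Proof.* Two roots are made to collide, and a monodromy computation shows that no submodule separates them. See Appendix A.1. ∎

### 4.2 Inverse Elliptical Wishart distribution

Choose an integer $b\ge1$ with all $ba_j\in\mathbb Z$. Put $w=b(1+\delta)$, a positive integer, and $\varphi(z)=\Phi(z^{1/b})$.

**Proposition 3 (An irreducible factor).** *Under the assumptions of Theorem 1, $\varphi$ satisfies a linear equation over $\mathbb C(z)$ with no singularity in $\mathbb C^*$. The solution space of its minimal equation has an irreducible subquotient $\mathcal V$ whose nonzero exponential parts at infinity are exactly the $\omega z^{1/w}$ with*
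$$\omega^w=c\,\sigma_\varepsilon^{2b},\qquad\varepsilon\in\mathcal E.\tag{3}$$
*Each occurs once, $c\ne0$ is a constant, and $\mathcal E\subset\{\pm1\}^p/\pm$ has at least $N$ elements.*

*Proof.* By (1), changing the generator multiplies the Mellin transform by $m_s/m_s^0$. This preserves the conclusion of Proposition 2. See Appendix A.2. ∎

The next lemma is the only place where $\delta\ne1$ is used.

**Lemma 2.** *Under the assumptions of Theorem 1, any four of the numbers $\rho_\varepsilon=|\sigma_\varepsilon|^{2/(1+\delta)}$, $\varepsilon\in\{\pm1\}^p/\pm$, are linearly independent over $\overline{\mathbb Q}$.*

*Proof.* If $\delta>0$, the exponent is rational and not an integer. The $\sigma_\varepsilon$ are non-associate primes of the polynomial ring $\overline{\mathbb Q}[y]$, so no ratio of two distinct $\rho_\varepsilon$ lies in $\overline{\mathbb Q}(y)$. The $\rho_\varepsilon$ are thus eigenvectors of a Kummer Galois group with distinct characters, hence independent.

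If $\delta=0$, normalize $\varepsilon_1=1$. A relation $\sum c_\varepsilon\sigma_\varepsilon^2=0$ gives $\sum c_\varepsilon P(\varepsilon)=0$ for every polynomial $P$ of degree at most 2. In a nonempty set of at most four sign vectors, prescribing at most two coordinates isolates one vector. A suitable $P$ therefore forces one coefficient in the support of the relation to vanish, a contradiction. ∎

*Proof of Theorem 1.* Let $G$ be the image of the Galois group in $GL(\mathcal V)$, and $G^0$ its identity component. Let $\mathcal V_\varepsilon$ be the sum of the pieces attached to $\varepsilon$ by (3).

**Step 1: passing to $G^0$.** The algebraic functions in the field generated by the solutions are unramified over $\mathbb C^*$, so they lie in some $\mathbb C(z^{1/m})$. Hence the formal monodromy $\gamma$ generates $G/G^0$.

Let $\mathcal U\subset\mathcal V$ be an irreducible $G^0$-submodule. Then $\mathcal V=\sum_k\gamma^k\mathcal U$. The space $\mathcal U$ is stable under the operator $H$ of Section 2.3, and $\gamma$ preserves each $\mathcal V_\varepsilon$ as well as $\ker H$. Therefore $\mathcal U\cap\mathcal V_\varepsilon\ne0$ for all $\varepsilon\in\mathcal E$. Up to scalars, $\operatorname{Lie}G$ acts on $\mathcal U$ as an irreducible semisimple algebra $\mathfrak s$.

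**Step 2: the torus trick.** Let $H_\varepsilon$ equal $H$ on $\mathcal U\cap\mathcal V_\varepsilon$ and vanish on the other eigenspaces of $H$ in $\mathcal U$. Up to a common factor, the eigenvalues in (3) are $\rho_\varepsilon$ times roots of unity. By Lemma 2, a relation $\omega_1-\omega_2=\omega_3-\omega_4$ between eigenvalues of $H$ remains true for the corresponding eigenvalues of $H_\varepsilon$.

So $\operatorname{ad}H_\varepsilon$ is scalar on every eigenspace of $\operatorname{ad}H$, and it preserves $\mathfrak s$. Derivations of $\mathfrak s$ are inner, and Schur's lemma gives $H_\varepsilon\in\mathfrak s+\mathbb C\,\mathrm{Id}$. Moreover, $H_\varepsilon H_{\varepsilon'}=0$ for $\varepsilon\ne\varepsilon'$, and any $|\mathcal E|-1\ge3$ of these operators are independent modulo scalars.

**Step 3: a single simple factor.** Fix $\varepsilon$, and a simple factor $\mathfrak s_1$ in which $H_\varepsilon$ has a nonzero component. Write $\mathfrak s=\mathfrak s_1\oplus\mathfrak s_2$ and $\mathcal U=\mathcal U_1\otimes\mathcal U_2$. Let $(P_{\varepsilon'},Q_{\varepsilon'})\in\mathfrak s_1\oplus\mathfrak s_2$ be the traceless part of $H_{\varepsilon'}$. Projecting $H_\varepsilon H_{\varepsilon'}=0$ on $\mathfrak{sl}(\mathcal U_1)\otimes\mathfrak{sl}(\mathcal U_2)$ gives
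$$P_\varepsilon\otimes Q_{\varepsilon'}+P_{\varepsilon'}\otimes Q_\varepsilon=0\qquad(\varepsilon'\neq\varepsilon).$$
If $Q_\varepsilon\ne0$, all the other pairs are proportional to $(P_\varepsilon,-Q_\varepsilon)$, against Step 2. Thus $Q_\varepsilon=0$, and then every $Q_{\varepsilon'}$ vanishes.

The $P_{\varepsilon'}$ are commuting semisimple elements of $\mathfrak s_1$ spanning at least $N-1$ dimensions. So $\mathfrak s_1$ has rank at least $N-1$. By continuity, $\Psi(tZ)$ is the analytic continuation of $\varphi$ to $z=(-2it)^b$, and Lemma 1 concludes. ∎

### 4.3 Inverse $t$-Wishart distribution

**Theorem 2 (Exact level).** *Let $n\ge p\ge3$, let $h$ be the $t$ generator with shape $\nu>0$, and let $Z$ be generic. At every $t_0>0$, the level of $t\mapsto\Psi(tZ)$ is at most $2^p-1$. It equals $2^p-1$ if $\nu\notin\mathbb Z$ and either $p$ is odd or $n$ is even.*

*Proof.* Here $\Phi(t)=E[\Phi_0(t\xi)]$ with $\nu\xi\sim\chi^2_\nu$. Split $u=(u_+,u_-)$ according to the parity of $|I|$, and set
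$$U(t)=E\big[u_+(\sqrt{t\xi})\big],\qquad Y(t)=E\big[\sqrt{t\xi}\,u_-(\sqrt{t\xi})\big].$$
Integration by parts gives $\nu E[\xi f(t\xi)]=(2\theta+\nu)E[f(t\xi)]$ when $f$ and $\theta f$ are bounded. Hence (2) becomes
$$2\theta U=AU-\Lambda Y,\qquad 2\theta Y=(A+1)Y-\frac t\nu\Lambda\big((A+\nu)U-\Lambda Y\big).\tag{4}$$
So $\Phi=U_\emptyset$ solves a linear equation of order at most $2^p$. Then $\Phi'/\Phi$ solves an algebraic differential equation of order at most $2^p-1$, and one first-order step recovers $\Phi$. This proves the upper bound.

For the equality, we show that (4) is irreducible. It is regular singular at $0$, with exponents in $\frac12\mathbb Z$. With $K=(A+\nu)U-\Lambda Y$, it reads
$$2\theta U=-\nu U+K,\qquad 2\theta K=\frac t\nu\Lambda^2K+B_1U+B_2K$$
for constant matrices $B_1,B_2$. At infinity, it therefore has $2^{p-1}$ nonzero exponential parts. Its other formal solutions are $t^{-\nu/2}$ times power series in $1/t$.

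Take $b=w=1$. As $N=2^{p-1}$, the factor $\mathcal V$ uses all the nonzero exponential parts. Any other factor would be regular singular at $0$ and $\infty$. Its monodromy eigenvalues would equal both $\pm1$ and $e^{-i\pi\nu}$, which is impossible for $\nu\notin\mathbb Z$. Thus $\dim\mathcal V=2^p$.

The spaces $\mathcal V_\varepsilon$ are now lines contained in $\mathcal U\cap\gamma\mathcal U$, so $\mathcal U=\mathcal V$ and $H_\varepsilon$ has rank one. By Kostant's theorem [11, Theorem 1.1], an irreducible semisimple subalgebra of $\mathfrak{sl}_m$ containing $\operatorname{diag}(m-1,-1,\dots,-1)$ is $\mathfrak{sl}_m$. Hence $\mathfrak s$ has rank $2^p-1$, and Lemma 1 applies. ∎

**Remark 2.** The electroencephalographic models of [1] have $p=8$, $n=768$ and non-integer $\nu$. For their inverses, the level is exactly 255.

**Remark 3.** Some condition on $Z$ is necessary. If $Z=\Sigma^{-1}$, then $u_I$ depends only on $|I|$. System (4) reduces to size $p+1$, and the level is at most $p$.

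## 5 A lower bound for arbitrary generators

One may still hope that a well-chosen generator leads to classical functions. The next result excludes this in large dimension. It concerns the Laplace transform $\mathcal L(Z)=\Psi(iZ/2)$, which is analytic on $\mathcal S_p^{++}$ for every generator.

Fix $0<x_2<\dots<x_{p-1}<(4p)^{-2}$ and $x_p=1$, and put $X_t=\operatorname{diag}(t,x_2,\dots,x_p)$.

**Theorem 3 (Every generator).** *Let $n\ge p\ge4$ and let $h$ be any density generator. For all $\eta$ outside a discrete subset of $(0,\infty)$, the function*
$$t\mapsto\mathcal L\big(\eta\,\Sigma^{-1/2}X_t\Sigma^{-1/2}\big)$$
*has level at least $\lfloor p/2\rfloor-1$ at every $t_0\in(0,x_2)$.*

*Proof.* The monodromy in $t$ is compared with that of the Gaussian case, which contains the symplectic monodromy of a hyperelliptic integral. See Appendix B. ∎

In particular, for $p\ge8$, no generator has a Laplace transform built from the classical functions listed in Section 2.2.

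## 6 Conclusion and Perspectives

The stochastic representation of [1] makes Inverse Elliptical Wishart moments as simple as the Gaussian ones. It cannot produce comparably simple characteristic functions. For the $t$ family, and for the Kotz family with rational $\beta\ne1$, any finite formula along a generic direction needs special functions of order exponential in $p$. In the $t$ case, this growth rate is attained.

For generators outside Theorem 1, including Kotz generators with $\beta=1$ or $\beta$ irrational, only the linear bound of Theorem 3 is proved here. It would be interesting to extend the exponential bound to all generators with regularly varying tails, and to find the exact level for integer $\nu$.

## Appendix A: Exponential lower bounds for generators of Gamma type

### A.1 Inverse Wishart distribution

**Proof of Proposition 2.**

**Step 1: the matrix $A$.** Let $F_j$ change the sign of the coordinates $u_I$ with $j\in I$. On the basis $(f_\varepsilon)$, it flips $\varepsilon_j$. Multiplication by $|I|$ is $(p-\sum_jF_j)/2$, so
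$$A=\bar a-\frac{n-1}2\sum_jF_j+\frac12\sum_{i<j}F_iF_j,\qquad \bar a=\frac{p(2n-p-1)}4.$$
Call $\varepsilon,\varepsilon'$ *linked* if they differ in exactly two coordinates, or if $n$ is even and they differ in exactly one. The corresponding entry $\kappa$ of $A$ lies in $\frac12+\mathbb Z$.

**Step 2: a monodromy trace.** Fix a linked pair and consider
$$z\,g'=A(1-z\Lambda)^{-1}g.\tag{5}$$
Its residue at $1/\sigma_\varepsilon$ is $-A\Pi_\varepsilon$, where $\Pi_\varepsilon$ is the coordinate projector on $f_\varepsilon$.

Choose a general point $y^0$ of the hyperplane $\sigma_\varepsilon=\sigma_{\varepsilon'}$. As $p\ge3$, all signed sums are nonzero there, and no third one takes this value. Take a small circle around $1/\sigma_\varepsilon(y^0)$. For $y$ near $y^0$ and off the hyperplane, its monodromy is a product $MM'$ of local monodromies at $1/\sigma_\varepsilon$ and $1/\sigma_{\varepsilon'}$. Each factor has trace $2^p-1+e^{-2\pi i\bar a}$.

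At $y^0$, the circle contains a single pole. Its residue has eigenvalues $-\bar a\pm\kappa$ and $2^p-2$ zeros. By continuity, as $y\to y^0$,
$$\operatorname{tr}\big((M-1)(M'-1)\big)\longrightarrow2e^{-2\pi i\bar a}(\cos2\pi\kappa-1)\ne0.\tag{6}$$

**Step 3: linked roots cannot be separated.** Suppose that a submodule $\mathcal M'\subset\mathcal M$ has the root $1/\sigma_\varepsilon$ but not $1/\sigma_{\varepsilon'}$. The module $\mathcal M$ is defined over $\mathbb Q(y)$, and automorphisms of $\mathbb C$ act transitively on algebraically independent $p$-tuples. We may therefore take $y$ so close to $y^0$ that the trace in (6) is nonzero.

Replace $\tau$ by $s^{-1}\tau$. The submodules and roots are unchanged, and the weight becomes 0. The new module is the localization in $\theta$ of the $\mathcal D$-module $\mathcal O$ with generators $\mathbf e$ and relations $\theta(1-z\Lambda)\mathbf e=A\mathbf e$. The localization of $\mathcal O$ in $z$ is system (5), with $g=(1-z\Lambda)\mathbf e$.

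Let $\mathcal O'\subset\mathcal O$ be the preimage of $\mathcal M'$. Given an element of $\mathcal O'$, take its recurrence from (R2). After left multiplication by a polynomial in $\theta$, this operator lies in $\mathcal D$ and kills the element. Its leading coefficient in $\theta$ vanishes only at roots of $\mathcal M'$. So the differential module of $\mathcal O'$ has trivial local monodromy at $1/\sigma_{\varepsilon'}$.

Likewise, that of $\mathcal O/\mathcal O'$ has trivial local monodromy at $1/\sigma_\varepsilon$. Thus $(M-1)(M'-1)$ is block triangular with zero diagonal blocks, which contradicts (6).

**Step 4: passing to $\tau^{2b}$.** By Step 3, the roots of any composition factor $\mathcal N$ of $(\mathcal M,\tau)$ include a whole parity class of sign vectors. They include all sign vectors if $n$ is even. Modulo sign, this gives at least $N$ vectors.

Let $\mathcal P\subset\mathcal N$ be a simple $\tau^{2b}$-submodule. The $\tau^j\mathcal P$ are simple, have the same roots as $\mathcal P$, and span $\mathcal N$. Hence every $\tau^{2b}$-composition factor of $\mathcal N$ has at least $N$ distinct roots.

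Finally, the roots of $(\mathcal M_+,\tau^{2b})$ are the eigenvalues of $\Lambda^{-2b}$ on the even coordinates. These are the distinct numbers $\sigma_\varepsilon^{-2b}$, $\varepsilon\in\{\pm1\}^p/\pm$, each occurring once. ∎

### A.2 Inverse Elliptical Wishart distribution

**Proof of Proposition 3.**

**Step 1: the Mellin transform.** By (1), for small $\Re s>0$,
$$\tilde\varphi(s)=b\,2^{bs}\,\Gamma(bs)\,m_{bs}\,E\big[\operatorname{tr}(XV^{-1})^{-bs}\big]=2b\,\frac{m_{bs}}{m^0_{bs}}\,\tilde u_\emptyset(2bs).\tag{7}$$
Since $\operatorname{tr}(XV^{-1})\ge\operatorname{tr}X$, the expectation is bounded in vertical strips of $\Re s>0$. The function $m_s$ is bounded on one vertical line, so Stirling's formula gives it at most polynomial growth in every vertical strip. Thus $\tilde\varphi$ is meromorphic on $\Re s>0$, with real poles and exponential decay in strips.

Let $P=\sum_{j\ge0}P_j(\theta)z^j\in\mathcal D$. Shifting contours shows that $P\varphi$ is the inverse Mellin transform of $\sum_jP_j(-s)\tilde\varphi(s+j)$, plus a finite combination of terms $z^\mu\log^kz$. So this sum vanishes if and only if a nonzero polynomial in $\theta$ kills $P\varphi$. The localization of $\mathcal D\varphi$ in $\theta$ is therefore the difference module generated by $\tilde\varphi$.

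Under $s\mapsto s+1$, the ratio $m_{bs}/m_{bs}^0$ is multiplied by a rational function of degree $b(\delta-1)$. By (7), the module generated by $\tilde\varphi$ comes from a nonzero subquotient of $(\mathcal M_+,\tau^{2b})$, by rescaling $s$ and multiplying the shift by that function. It has weight $2b+b(\delta-1)=w$. By Proposition 2, each simple subquotient has simple roots $\lambda_\varepsilon=c'\sigma_\varepsilon^{-2b}$, $\varepsilon\in\mathcal E$, with $c'\ne0$ and $|\mathcal E|\ge N$.

As $w>0$, (R2) yields a nonzero operator killing $\varphi$ whose leading coefficient in $\theta$ is constant. It has no singularity in $\mathbb C^*$. In particular, $\mathcal D\varphi$ is holonomic and has finite length.

**Step 2: back to differential equations.** Give $\theta$ degree 1 and $z$ degree $w$. The *symbol* of an operator is its part of top degree, read as a commutative Laurent polynomial. Symbols are multiplicative, and polynomials in $z$ alone or $\theta$ alone have monomial symbols.

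Choose a simple subquotient $\mathcal H$ of $\mathcal D\varphi$ with nonzero localization in $\theta$. This localization is simple and contains $\mathcal H$. Take $0\ne e\in\mathcal H$, and let $R\in\mathcal D$ be its minimal recurrence with denominators cleared. By (R2), the symbol of $R$ is a constant times
$$\theta^k\prod_{\varepsilon\in\mathcal E}\big(z-\lambda_\varepsilon(-\theta)^w\big)\tag{8}$$
for some $k\ge0$, and $R$ has degree $|\mathcal E|$ in $z$. Its Newton polygon at infinity thus has only one positive slope, $1/w$. Its nonzero exponential parts are exactly those of (3), each occurring once.

Every nonzero operator killing $e$ becomes a left multiple of $R$ after multiplication by a polynomial in $\theta$. Its symbol is therefore divisible by the product in (8). In particular, no nonzero polynomial in $z$ kills $e$. So $\mathcal H$ also embeds in its localization in $z$, which is simple.

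Let $L\in\mathcal D$ be the minimal differential operator of $e$. It is irreducible over $\mathbb C(z)$ and is a right factor of $R$, so its exponential parts are among those of $R$. Its symbol is divisible by the product in (8), so all the nonzero ones occur. The solution space of $L$ is the required $\mathcal V$. ∎

## Appendix B: A lower bound for arbitrary generators

**Proof of Theorem 3.** We may assume $\Sigma=I_p$. Put $a=(n-p+1)/2$, fix an integer $k>a$, and define
$$F(\eta,t)=\partial_t^k\mathcal L(\eta X_t)=E\big[(-\eta S_{11}/2)^k\,e^{-\eta\operatorname{tr}(X_tS)/2}\big].$$
It suffices to bound the level of $F(\eta,\cdot)$ from below. Let $F_0$ be its Gaussian version. Let $\Delta$ be the disc $|t|<(4p)^{-2}$ with $0,x_2,\dots,x_{p-1}$ removed.

**Step 1: continuation in the Gaussian case.** As a function of the eigenvalues, $\mathcal L_0$ satisfies the Bessel–Muirhead system [6, 13]
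$$x_i\partial_i^2f+\Big(1-\frac n2\Big)\partial_if+\frac12\sum_{j\ne i}\frac{x_i\partial_if-x_j\partial_jf}{x_i-x_j}=\frac f4,\qquad1\le i\le p.$$
Where the $x_i$ are distinct and nonzero, it expresses each $\partial_i^2f$ through lower derivatives. Its solutions therefore continue along every path in that domain and form a space of dimension at most $2^p$. So the branches of $F_0$ over $\Delta$ span a finite-dimensional space $\mathcal B_0$ of functions of $(\eta,t)$.

The $u_I$ come from matrix derivatives of $\mathcal L_0$, and simple eigenvalues depend analytically on the matrix. Hence the $u_I$ continue as well and still satisfy (2), with $y_1=\sqrt t$ and $r^2=\eta$.

**Step 2: behavior at infinity.** Over $\Delta$, we have $|\sigma_\varepsilon-\varepsilon_p|<1/4$. For $|\arg\lambda|\le\pi/3$, it follows that $\varepsilon_p\Re(\lambda\sigma_\varepsilon)>|\lambda|/4$. System (2) with $\lambda\Lambda$ in place of $\Lambda$ thus has an exponential dichotomy on $[1,\infty)$ [4]. Its decaying solutions form a subspace that depends holomorphically on the parameters, and they decay exponentially, locally uniformly in the parameters.

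The solution $r\mapsto u(\lambda r)$ lies in this subspace for $\lambda>0$ and $t\in(0,x_2)$, hence on all branches by the identity theorem. Every branch of $F_0$ therefore decays exponentially in $|\eta|^{1/2}$ for $|\arg\eta|\le2\pi/3$, locally uniformly in $t$.

**Step 3: behavior at zero.** Partitioning $W$ after its first coordinate gives
$$W^{-1}=\operatorname{diag}(0,W_{22}^{-1})+\chi^{-1}\binom1\zeta\binom1\zeta^{\!\top},$$
where $\chi\sim\chi^2_{2a}$ is independent of $(W_{22},\zeta)$. Moreover, $\zeta\overset{(d)}=g/\sqrt{\chi'}$, with $g$ standard Gaussian and $\chi'\sim\chi^2_{2a+1}$ independent. Substitute $\chi=\eta/(2\lambda)$ and use monotone convergence, then substitute $\lambda=\chi'/(2v)$. For $t\in(0,x_2)$, we obtain
$$\lim_{\eta\to0}\eta^{-a}F_0=C\int_0^\infty\lambda^{k-a-1}e^{-\lambda t}\,E\prod_{j\ge2}\Big(1+\frac{2\lambda x_j}{\chi'}\Big)^{-1/2}d\lambda=C'J(t),$$
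where $C'\neq0$ and
$$J(t)=\int_0^\infty v^{(n-1)/2}(v+t)^{-k-1/2}\prod_{j\ge2}(v+x_j)^{-1/2}dv.$$

The residue $A$ of (2) is constant, with integer eigenvalues. So $F_0$ has a convergent expansion in terms $r^j\log^lr$, with $l$ bounded and coefficients holomorphic on the universal cover of $\Delta$. The limit identifies its leading term as $C'J(t)r^{2a}$. Thus every branch is $O(|\eta|^a)$ at zero. Taking this coefficient maps $\mathcal B_0$ onto the span of the branches of $J$, compatibly with monodromy.

**Step 4: changing the generator.** Since $S_{11}/\operatorname{tr}(X_tS)\le1/t$, the Mellin transform of $F$ in $\eta$ converges absolutely on the imaginary axis. By (1), it equals $(m_s/m_s^0)\tilde F_0(s,t)$.

By Steps 2 and 3, every branch of $\tilde F_0$ is holomorphic for $\Re s>-a$. Rotating the contour gives $\tilde F_0(i\xi,t)=O(e^{-2\pi|\xi|/3})$. Also $|m_{i\xi}|\le1$ and $1/m^0_{i\xi}=O(e^{\pi|\xi|/2})$. Therefore
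$$F(\eta,t)=\frac1{2\pi}\int_{\mathbb R}\frac{m_{i\xi}}{m^0_{i\xi}}\,\tilde F_0(i\xi,t)\,\eta^{-i\xi}\,d\xi$$
continues along every path in $\Delta$ and is analytic in $\eta>0$.

This formula maps $\mathcal B_0$ onto the span $\mathcal B$ of the branches of $F$ and commutes with monodromy. It is injective, because $m_{i\xi}\ne0$ near $\xi=0$ and the Mellin transforms are holomorphic in $s$.

**Step 5: a symplectic factor.** Let
$$\Omega_t=v^{(n-1)/2}\Big((v-t)\prod_{j\ge2}(v-x_j)\Big)^{-1/2}dv.$$
Up to a nonzero factor and an added function holomorphic on the whole disc, $J=\partial_t^k\int_{-1}^0\Omega_t$. Its variation around $t=0$ is a nonzero multiple of $\partial_t^k\int_0^t\Omega_t$.

Join $t$ to $x_2,\dots,x_{p-1}$ by arcs in the upper half-disc that meet only at $t$. They lift to cycles $\gamma_j$ on the double cover, with intersection numbers $\langle\gamma_i,\gamma_j\rangle=\pm1$ for $i\ne j$. By the Picard–Lefschetz formula, the loop around $x_j$ acts as
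$$T_j\gamma=\gamma+2\langle\gamma,\gamma_j\rangle\gamma_j.$$
The lift of $[0,t]$ meets each $\gamma_j$ once. So the span of the branches of $J$ contains $J_j=\partial_t^k\int_{\gamma_j}\Omega_t$.

These functions are nonzero. Indeed, write $\Omega_t=G(v)((v-t)(v-x_j))^{-1/2}dv$ with $G=\sum_lG_l(v-x_j)^l$. Then $\int_{\gamma_j}\Omega_t$ is a nonzero multiple of $\sum_l4^{-l}\binom{2l}{l}G_l(t-x_j)^l$, and $G$ is not a polynomial.

Let $\Theta$ be the group generated by the loops $T_2,\dots,T_{p-1}$. The map $\gamma_j\mapsto J_j$ is defined on $\mathbb C^{p-2}$, and its kernel is $\Theta$-stable and contains no $\gamma_j$. By the formula for $T_j$, this kernel lies in the radical of the intersection form. Hence the quotient $\mathcal Y$ of $\mathbb C^{p-2}$ by the radical is a $\Theta$-subquotient of $\mathcal B$.

A skew matrix of even size with off-diagonal entries $\pm1$ has an odd Pfaffian. Thus $\dim\mathcal Y=2\ell$ with $\ell=\lfloor p/2\rfloor-1$. In $\mathfrak{sp}(\mathcal Y)\cong\operatorname{Sym}^2\mathcal Y$, the logarithm of $T_j$ is a nonzero multiple of $\gamma_j^2$, and brackets give all products $\gamma_i\gamma_j$. So the image of $\Theta$ is Zariski dense in $Sp(\mathcal Y)$, and $\mathcal Y$ is irreducible.

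**Step 6: fixing $\eta$.** Let $\mathcal B_\eta$ be the span of the branches of $F(\eta,\cdot)$. If a set of values of $\eta$ accumulates in $(0,\infty)$, analyticity embeds $\mathcal B$ in a finite direct sum of the corresponding $\mathcal B_\eta$. So $\mathcal Y$ is a $\Theta$-composition factor of $\mathcal B_\eta$ for all $\eta$ outside a discrete set.

Over the field of meromorphic functions on $\Delta$, the space $\mathcal B_\eta$ is the solution space of the minimal equation of $F(\eta,\cdot)$, given by a Wronskian. Its Galois group contains the Zariski closure of the image of $\Theta$, which maps onto $Sp(2\ell)$. Lemma 1 gives level at least $\ell$. ∎
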